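# From one cell to all boxes: self-improvement of uniform mixing for repulsive finite-range point processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stationary pairwise interaction point processes in $\mathbb R^d$, $d\ge2$, whose interaction function is repulsive, has finite range $R$ and has bounded variation. Hard cores are allowed and the activity is arbitrary. Cut the space into cubic cells of side at least $4R$, and suppose that the uniform mixing coefficients of a single cell, given the distant cells, are summable over $\mathbb Z^d$. We prove that the Gibbs measure is then unique, and that every box mixes in the ratio sense at rate $\exp(-n/\log_j n)$ for each iterated logarithm $\log_j$. In the plane the rate is exponential. In particular, the two uniform mixing conditions used in kernel estimation of the interaction function are equivalent. The proof glues two copies of the process across a cut and moves the cut over a box.

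**Keywords:** pairwise interaction point process, uniform mixing, ratio weak mixing, uniqueness of Gibbs measures, hard spheres, finite-size condition.

## 1 Introduction

Morsli [15] estimates the interaction function of a repulsive Gibbs point process from its isolated pairs of points. To study uniform consistency, she divides the window into cells and imposes one of the conditions
$$\sum_{k\in\mathbb Z^d}\sqrt{\phi(|k|)}<\infty,\qquad\qquad \sum_{k\in\mathbb Z^d}\phi(|k|)<\infty .$$
These are her conditions (4.8) and (4.9), and they come from the inequalities of Dedecker [5] and El Machkouri [8]. The coefficient $\phi(n)$ measures the dependence between *one* cell and the cells at distance at least $n$. However, whether a pair is isolated depends on points outside its cell, so the estimator involves sets larger than a cell. Ergodicity is also assumed separately in [15]. This raises a question: **what does summable mixing of one cell say about the whole process?**

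For a general random field it says very little. Let $S$ and $U_k$, $k\in\mathbb Z^d$, be independent fair bits. The field $(U_k,\,U_{k+e_1}+S \bmod 2)$ has $\phi(2)=0$ and is not even ergodic.

For point processes the answer is quite different. We consider repulsive interactions of finite range $R$ and bounded variation, and cells of side at least $4R$. We show that the weaker of the two conditions implies uniqueness of the Gibbs measure and nearly exponential mixing of all boxes. Hence the two conditions coincide, and $\phi(n)$ can never be of order $n^{-A}$ with $A>d$, or of order $\exp(-n^{\gamma})$ with $0<\gamma<1$. We obtain a purely exponential rate only for $d=2$.

The closest earlier results that we know need either monotonicity or mixing of large sets as an input. For ferromagnets, fast polynomial decay of correlations becomes exponential by Simon's inequality [18]. For attractive spin systems, monotone coupling reduces mixing of sets to mixing of single sites (Martinelli and Olivieri [12]). Without monotonicity, Alexander [1] derives ratio mixing, while Martinelli, Olivieri and Schonmann [13] and Ott [16] derive strong mixing in two dimensions. Their lattice results start from exponential mixing of all finite sets. In the continuum, Michelen and Perkins [14] and Göbel et al. [9] prove exponential mixing below explicit activity thresholds. We do not raise those thresholds. Our theorem is an equivalence that holds at every activity.

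Several ingredients are borrowed. The response of a fluid to a smooth deformation is given by a local quantity, the stress (Irving and Kirkwood [10]); deformations of Gibbs point processes are used in [2, 17]. Gluing replicas across a cut is familiar in physics [4, 11], and exchanging parts of two samples underlies van den Berg's uniqueness criterion [3]. Our planar argument follows the strategy of [13] and ends with the coupling argument of Dobrushin and Shlosman [7]. What appears to be new is that mixing of the stress allows the cut to be moved cheaply, and that this reduces mixing of a box to mixing of one of its faces.

Section 2 fixes notation, and Section 3 describes the model and its mixing coefficients. The results are stated in Section 4 and proved in Section 5. The Appendix proves the deformation estimate.

## 2 Generic notation and basic tools

We write $|x|$ for the maximum norm, which is used for all distances. For a set $A$, $|A|$ is its volume, $A^{+r}$ is its closed $r$-neighbourhood, and $\mathcal F_A$ is the $\sigma$-algebra generated by the points in $A$. A *box* is a product of compact intervals. We put $\operatorname{osc}f=\sup f-\inf f$, and $\log_j$ is the $j$-fold iterated logarithm.

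On finite configurations in a bounded set, $\Pi=\sum_{m\ge0}\frac1{m!}\,dp_1\cdots dp_m$ is the Lebesgue–Poisson measure. It satisfies the Mecke formula
$$\int\sum_{p\in\mathbf x}f(p,\mathbf x\setminus p)\,d\Pi(\mathbf x)=\iint f(p,\mathbf x)\,dp\,d\Pi(\mathbf x).$$

## 3 The model and its mixing coefficients

Let $d\ge2$ and $\beta>0$, and let $V:\mathbb R^d\to[0,1]$ be even and measurable. We take the range $R$ as the unit of length, so that $V(t)=1$ for $|t|\ge1$. The Papangelou conditional intensity is
$$\lambda(x,\mathbf x)=\beta I_x(\mathbf x),\qquad I_x(\mathbf x)=\prod_{y\in\mathbf x}V(y-x).$$

For a bounded set $\Lambda$ and any locally finite configuration $\omega$, let $\gamma_\Lambda(\cdot\mid\omega)$ be the law in $\Lambda$ whose $\Pi$-density is proportional to
$$\prod_{x\in\mathbf x}\beta I_x(\omega\setminus\Lambda)\prod_{\{x,y\}\subset\mathbf x}V(y-x).$$
It depends on $\omega$ only through $\Lambda^{+1}\setminus\Lambda$. A Gibbs measure is a law with these conditional distributions. We fix a stationary Gibbs measure $\mathbb P$; at least one exists [6].

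**One cell.** The cells are $\Lambda_k=a\big(k+[-\frac12,\frac12)^d\big)$, $k\in\mathbb Z^d$. Let $\mathcal G_n$ be generated by the cells with $|k|\ge n$, and set
$$\phi(n)=\sup_{A\in\mathcal F_{\Lambda_0}}\big\|\mathbb P(A\mid\mathcal G_n)-\mathbb P(A)\big\|_\infty .$$
This is the coefficient $\phi_{\infty,1}$ of [8], which the inequalities used in [15] require. In [15] the two $\sigma$-algebras are printed in the opposite order. Our results concern the order displayed here.

**Two local statistics.** For $r\ge3$ let
$$\tau(r)=\sup_{f,\omega}\big|\gamma_{[-r,r]^d}(f\mid\omega)-\mathbb Ef\big|,$$
where $f$ ranges over $I_0$ and the products $I_0I_t$, $|t|\le2$. The function $\tau$ is nonincreasing. Note that $\beta\,\mathbb EI_0$ is the intensity and $\beta^2V(t)\,\mathbb E[I_0I_t]$ is the second-order product density.

**Boxes.** For a box $B$ and $b\ge1$, let $\Delta(B,b)$ be the least $\eta\geq 0$ such that
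$$\gamma_{B^{+b}}(F\mid\omega)\le e^{\eta}\,\gamma_{B^{+b}}(F\mid\omega')$$
for all $\omega,\omega'$ and all bounded $\mathcal F_B$-measurable $F\ge0$. Thus, if $A$ is an event in $B$ and $A'$ is an event outside $B^{+b}$, then $\mathbb P(A\cap A')$ is within a factor $e^{\Delta(B,b)}$ of $\mathbb P(A)\mathbb P(A')$.

Let $\Delta(\ell,b)$ be the supremum of $\Delta(B,b)$ over boxes with sides at most $\ell$. It is nondecreasing in $\ell$ and nonincreasing in $b$. We need three elementary bounds:
$$\Delta(B,b)\le\beta|B^{+1}|,\tag{3.1}$$
$$\operatorname{osc}\gamma_{B^{+b}}f\le\big(1-e^{-\Delta(B,b)}\big)\operatorname{osc}f\quad\text{for $\mathcal F_B$-measurable } f,\tag{3.2}$$
and, if $\Delta(\ell+2N,b)\le\eta$ and $j=\lfloor N/(b+1)\rfloor\ge1$,
$$\Delta(\ell,N)\le(e^\eta-1)(1-e^{-\eta})^{j-1}.\tag{3.3}$$

For (3.1), the density of $\gamma_{B^{+1}}(\cdot\mid\omega)$ on $\mathcal F_B$ is $\prod\beta\prod V$ times a ratio of partition functions, which lies in $[e^{-\beta|B^{+1}|},1]$. For (3.2), any two of the laws on $\mathcal F_B$ have a common part of mass $e^{-\Delta(B,b)}$. For (3.3), average $F$ successively over $j$ nested boxes. After the first step the oscillation is at most $e^\eta-1$ times the infimum. Each later step contracts the oscillation by (3.2) and does not lower the infimum.

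## 4 Self-improvement of uniform mixing

The following conditions are in force from now on.

**Condition $V(BV)$:** The distributional gradient of $V$ is a finite measure, of total mass $\|\nabla V\|$.

**Condition $C(a)$:** The cells have side $a\ge4$, that is, at least four times the range.

The first condition holds for Lipschitz interaction functions, and for the Strauss, multi-step and hard-core models. Constants $C,C_1$ depend only on $d$, $\beta$ and $\|\nabla V\|$. Positive constants $c,C',K,K'$ may depend on the process.

**Theorem 1.** *Let $\mathbb P$ be a stationary Gibbs measure for the repulsive finite-range model of Section 3, and assume Conditions $V(BV)$ and $C(a)$. There is $n_0=n_0(d,\beta,\|\nabla V\|)$ such that the following are equivalent.*

*(a) $\sum_{k\in\mathbb Z^d}\phi(|k|)<\infty$.*

*(b) $\sum_{k\in\mathbb Z^d}\sqrt{\phi(|k|)}<\infty$.*

*(c) $\int_3^\infty r^{d-1}\tau(r)\,dr<\infty$.*

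*(d) $\Delta(22dn,n)\le n^{-d-1}$ for at least one $n\ge n_0$.*

*(e) For each $j\ge1$ there is $b_j$ such that*
$$\Delta(\ell,b)\le\ell^{d-1}\exp(-b/\log_jb)\qquad\text{for all }\ell\ge1,\ b\ge b_j .$$

*They imply that $\mathbb P$ is the only Gibbs measure, stationary or not, and that it is ergodic. If $d=2$, they imply that there are $c,b_0>0$ with $\Delta(\ell,b)\le\ell e^{-cb}$ for all $\ell\ge1$ and $b\ge b_0$.*

By (e), the field of cells enlarged by any fixed distance also satisfies (a) and (b). This is the field on which the isolated-pair statistics of [15] depend. Conversely, if there are two Gibbs measures, then the integral in (c) diverges. Thus every such phase transition is visible in the two local statistics above, whatever its order parameter.

### 4.1 Reduction of a box to one of its faces

The estimates of this subsection need no mixing assumption. Given a box $B$, a coordinate direction and a number $w$, let $B^\flat$ be a box obtained by replacing the side in that direction by $4$ and increasing every other side by $10w+4$.

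**Theorem 2.** *Assume Condition $V(BV)$. Let $B$ have sides at most $\ell$, and let $10\le w\le\ell$.*

*1) For $b\ge1$,*
$$\Delta(B,2b+12w)\le2\Delta(B^\flat,b)+C(\ell+b)\ell^{d-2}w\,\tau(w).$$

*2) For $b\ge\ell$ and every integer $k\ge1$, with $q=e^{-2\Delta(B^\flat,b)}$,*
$$\Delta(B,300kb)\le-\log\big(1-(1-q)^k\big)+C\ell^{d-1}w\,\tau(w)+C\int_\ell^\infty r^{d-1}\tau(r)\,dr .$$

**Corollary 1.** *Under the same condition, for $10\le w\le b\le\ell$,*
$$\Delta(\ell,14^db)\le2^d\Delta(11dw,b)+C\ell^{d-1}w\,\tau(w).$$

### 4.2 Exponential rate in the plane

**Theorem 3.** *Let $d=2$, assume Condition $V(BV)$, and suppose that $\tau$ decays faster than every power. Then, for all large integers $n$ and all $\omega,\omega'$, the restrictions of $\gamma_{[-n,n]^2}(\cdot\mid\omega)$ and $\gamma_{[-n,n]^2}(\cdot\mid\omega')$ to $[-n/2,n/2]^2$ are within $e^{-cn}$ in total variation.*

## 5 Proofs

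We first construct a model on two sheets. Fix a box $\Lambda$ and consider finite configurations in $\Lambda\times\{1,2\}$.

A *cut* is a set $D=\{s\}\times D'$, where $D'$ is a box of $\mathbb R^{d-1}$. Its *rim* is $\{s\}\times\partial D'$. The cut *splits* $x$ and $y$ if both lie in $\mathbb R\times D'$ and $s$ is between $x_1$ and $y_1$. Two labelled points $p=(x,i)$ and $p'=(y,j)$ are *linked* if $i=j$ and $x,y$ are not split, or if $i\ne j$ and they are split. Put $U_D(p,p')=V(y-x)$ for linked points and $U_D(p,p')=1$ otherwise. Define
$$Z_D[\Psi]=\int\Psi(\mathbf x)\prod_{p\in\mathbf x}\beta\prod_{\{p,p'\}\subset\mathbf x}U_D(p,p')\,d\Pi(\mathbf x).\tag{5.1}$$
We write $Z_\emptyset$ when there is no cut.

Given $\omega,\omega'$, let $W$ be the product of the factors $I_x(\omega\setminus\Lambda)$ over the points of sheet 1 and the factors $I_x(\omega'\setminus\Lambda)$ over those of sheet 2. Then $\mathbf E[\Psi]=Z_\emptyset[W\Psi]/Z_\emptyset[W]$ is the expectation under $\gamma_\Lambda(\cdot\mid\omega)\otimes\gamma_\Lambda(\cdot\mid\omega')$.

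For a bounded $\mathcal F_B$-measurable $F\geq 0$, let $F^{(i)}$ be its value on sheet $i$. Let $F_s$ be its value on the configuration formed by the points of sheet 1 with $x_1>s$ and those of sheet 2 with $x_1<s$. As $s$ increases across $B$, the function $F_s$ changes from $F^{(1)}$ to $F^{(2)}$.

**Lemma 1.** *Let $G\ge0$ be bounded and depend only on the points over a set $O$, where $O\supset\Lambda^c$. Let $r=r(s)\ge10$ be continuous. In each case below, $Z(s)$ is locally Lipschitz and $|Z'|\le\kappa Z$ almost everywhere.*

*(i) Translation. Let $D_s=D+se$, where $\pm e$ is a coordinate vector, $D$ has sides at most $\ell$, and $\operatorname{dist}(D_s,O)\ge5r$. Take $Z(s)=Z_{D_s}[G]$ and $\kappa=C(\ell+r)^{d-1}\tau(r)$.*

*(ii) Passage over a box. Let $D_s=\{s\}\times D'$ have sides at most $\ell$, and let $B\subset\mathbb R\times D'$. Suppose that $\operatorname{dist}(D_s,O)\ge1$ and that the rim is at distance at least $5r$ from $B\cup O$. Take $Z(s)=Z_{D_s}[F_sG]$ and $\kappa=C(\ell+r)^{d-2}r\,\tau(r)$.*

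*(iii) Lengthening, for $d=2$. Let $D_s=\{u\}\times[s_0,s]$ with $(u,s_0)\notin\Lambda$, and suppose that the tip $(u,s)$ is at distance at least $5r$ from $O$. Take $Z(s)=Z_{D_s}[G]$ and $\kappa=Cr\,\tau(r)$.*

*Proof.* Fix $s$. Let $T$ be the cut, the rim or the tip, respectively. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ equal to $1$ on $T^{+2r}$ and to $0$ outside $T^{+3r}$, with $|\nabla\chi|\le C/r$. Let $\Phi_h(x)=x+h\chi(x)e$, where $e=e_1$ in (ii) and $e=e_2$ in (iii).

Put $S=(\operatorname{supp}\nabla\chi)^{+2}$. Every point of $S^{+(r+1)}$ is at distance between $r-3$ and $4r+3$ from $T$. Therefore Proposition 1 of the Appendix applies. Since $|S|\le|T^{+4r}|$, it gives
$$\limsup_{h\to0}|Z_h-Z_0|/|h|\le\kappa Z_0$$
for the deformed integral $Z_h$ defined there. It remains to show that $Z_h=Z(s+h)$ for small $h$. This follows by changing variables through $\Phi_h$, once we check that links are preserved for $|x-y|\le2$. Other pairs have weight $1$ both before and after the deformation.

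In (i), a nearby pair that is split before or after lies in $D_s^{+5}$, where $\Phi_h$ is the translation by $he$.

In (iii), $\Phi_h$ preserves first coordinates. For a point within distance $2$ of the line $x_1=u$, we have $x_2\le s$ exactly when $(\Phi_hx)_2\le s+h$, because $\chi=1$ near the tip.

In (ii), we also change the label of each point $x\in\mathbb R\times D'$ for which $x_1-s$ and $(\Phi_hx)_1-(s+h)$ have opposite signs. This preserves links between two points inside the cylinder $\mathbb R\times D'$, and between two points outside it. A relabelled point lies within $|h|$ of $D_s$ and has $\chi\ne1$, so it is farther than $2$ from the outside of the cylinder. Hence the remaining nearby links are preserved too. The transformation leaves $G$ unchanged and carries $F_s$ to $F_{s+h}$.

The bound on difference quotients thus holds at every $s$, which proves the lemma. ∎

### 5.1 Proof of Theorem 2

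*Proof.* We may assume that $B$ is centred at the origin and that the chosen direction is $e_1$. Let $D'$ be the $5w$-neighbourhood in $\mathbb R^{d-1}$ of the cross-section of $B$. All cuts below are translates of $\{0\}\times D'$, so $D^{+2}$ is a translate of $B^\flat$.

We first express a cut as an observable of the uncut model. The weights in $Z_D$ and $Z_\emptyset$ differ only for pairs lying over $D^{+1}$. Integrate out the points over $D^{+1}$ in both models, and let $Y_D$ be the ratio of the two resulting partition functions. It is bounded above and away from zero, and it depends only on the points over $D^{+2}$.

Average $Y_D$ with the kernel $\gamma_{D^{+(b+2)}}$ on each sheet, and divide the result by its supremum $M$. This gives a function $H_D$ of the points over $D^{+(b+3)}$. The number $M$ does not change when $D$ is translated. Changing one boundary condition at a time shows that
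$$q=e^{-2\Delta(B^\flat,b)}\le H_D\le1 .$$
If $D^{+(b+3)}\subset\Lambda$ and $\Psi$ does not depend on the points over $D^{+(b+2)}$, then
$$Z_D[W\Psi]=M\,Z_\emptyset[W]\;\mathbf E[\Psi H_D].\tag{5.2}$$

1) Take $\Lambda=B^{+(2b+12w)}$. Pass the cut over $B$, from a position $D_-$ at distance $b+3$ before $B$ to a position $D_+$ at the same distance after it. Lemma 1(ii), with $G=W$ and $r=w$, and (5.2) give
$$\mathbf E[F^{(1)}H_{D_-}]\le e^{\varepsilon}\,\mathbf E[F^{(2)}H_{D_+}],\qquad \varepsilon=C(\ell+b)\ell^{d-2}w\,\tau(w).$$
Hence $q\,\gamma_\Lambda(F\mid\omega)\le e^\varepsilon\gamma_\Lambda(F\mid\omega')$, which is the first assertion.

2) Put $m=100b$ and $\Lambda=B^{+3km}$. For $1\le i\le k$, let $D_i$ be the cut centred at $-ime_1$, and write $H_i=H_{D_i}$. This function depends only on the points over $-ime_1+[-7b,7b]^d$. Set $G_i=\prod_{j>i}(1-H_j)$. By telescoping,
$$1-(1-q)^k\le\sum_{i=1}^kH_iG_i\le1 .\tag{5.3}$$

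Fix $i$, and move the centre $z$ of the cut along the closed polygonal path
$$-ime_1\to-20\ell e_1\to20\ell e_1\to20\ell(e_1+e_2)\to20\ell(e_2-e_1)\to-20\ell e_1\to-ime_1 .$$
We apply Lemma 1 with $G=WG_i$. On the second segment the cut passes over $B$, and $F^{(1)}$ becomes $F^{(2)}$. There we use case (ii) with $r=w$, and the integral of $\kappa$ is at most $C\ell^{d-1}w\,\tau(w)$.

On the other segments $20\ell\le|z|\le im$, and we use case (i) with
$$r=\tfrac1{10}\min\big(|z|,\,(i+1)m-|z|\big)\ge2\ell .$$
The cut lies in $z+[-\frac{11}2\ell,\frac{11}2\ell]^d$. Its distance from $B$ is therefore at least $|z|-6\ell\ge5r$. Its distance from the region on which $G_i$ depends is at least $(i+1)m-|z|-7b\ge5r$. Its distance from the boundary layer on which $W$ depends is at least $km\ge5r$.

On each of the two long segments, $r$ is piecewise linear, with at most two pieces and slopes $\pm1/10$. On the three short segments, of total length $80\ell$, we have $r=2\ell$. So the integral of $\kappa$ over the whole path is at most
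$$\varepsilon=C\ell^{d-1}w\,\tau(w)+C\int_\ell^\infty r^{d-1}\tau(r)\,dr,$$
whatever $i$ and $k$ are. The cut has returned to $D_i$, and (5.2) yields
$$\mathbf E[F^{(1)}H_iG_i]\le e^\varepsilon\,\mathbf E[F^{(2)}H_iG_i].$$
Summing over $i$ and using (5.3), we obtain $\big(1-(1-q)^k\big)\gamma_\Lambda(F\mid\omega)\le e^\varepsilon\gamma_\Lambda(F\mid\omega')$. ∎

### 5.2 Proof of Corollary 1

*Proof.* Let $B_0$ have sides at most $\ell$, and let $B_j=B_{j-1}^\flat$, flattened in direction $j$. All these boxes have sides at most $\ell+11dw$, and $B_d$ has sides at most $11dw$. Apply the first part of Theorem 2 to $B_{d-1},\dots,B_0$ in turn. Since $w\le b$, each application multiplies the distance by at most $14$. ∎

### 5.3 Proof of Theorem 3

*Proof.* Let $L$ be a large integer, $u=\lceil L^{1/8}\rceil$ and $m=\lceil L^{1/4}\rceil$.

*Step 1: crossing a rectangle.* Let $\Lambda=J\times[0,v]$, where $J\supset[0,2u]$ is an interval and $200\le v\le L$. Suppose that $\omega,\omega'$ agree in $\{x_1>0\}$, and that the bounded function $F\ge0$ depends only on $\Lambda\cap\{x_1\ge2u\}$. Put
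$$D_s=\{u\}\times[-1,s],\qquad Z(s)=Z_{D_s}[WF^{(1)}].$$
Then $Z(0)=Z_\emptyset[WF^{(1)}]$. Exchanging the labels to the right of the cut shows that $Z(v)=Z_\emptyset[WF^{(2)}]$.

On $[100,v-100]$, apply Lemma 1(iii) with $r=\frac1{10}\min(u,s,v-s)$. The integral of $\kappa$ is at most
$$C\int_{10}^\infty r\tau(r)\,dr+CLu\,\tau(u/10),$$
which is bounded uniformly in $L$. Across each of the two remaining intervals, the weights change only inside a box of area at most $202$, on which $F$ does not depend. Integrating out its points shows that $Z$ changes by a factor at most $e^{404\beta}$.

Hence $\gamma_\Lambda(F\mid\omega)\le C'\gamma_\Lambda(F\mid\omega')$, with $C'$ independent of $L$. Apply this successively in the rectangles $\Lambda\cap\{x_1\ge i(2u+1)\}$, contracting oscillations as in (3.2). The two laws on $\Lambda\cap\{x_1\ge m\}$ are then within $\exp(-cL^{1/8})$ in total variation. The same holds in each of the four coordinate directions.

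*Step 2: one disagreement.* Partition the plane into unit squares. Let $Q$ be an $L\times L$ union of them, and suppose that $\omega,\omega'$ differ in only one unit square $z\subset Q^{+1}\setminus Q$. Use Step 1 to couple the parts of $Q$ to the right of, to the left of, above and below $z^{+m}$, working each time in the rectangle not yet coupled. The samples then agree outside $z^{+m}$ with probability at least $1-4\exp(-cL^{1/8})$.

For large $L$, the expected number of disagreeing unit squares in $Q$ is thus at most $\Gamma=(2m+1)^2+1=O(\sqrt L)$. For general $\omega,\omega'$, change one unit square at a time and glue the couplings. The bound becomes $\Gamma$ times the number of disagreeing squares in $Q^{+1}\setminus Q$.

*Step 3: the Dobrushin–Shlosman argument.* Fix $L$ so large that $e^2\Gamma(4L+4)\le L^2/2$. For a coupling of the two laws in $[-n,n]^2$, let $p_z$ be the probability of disagreement in the unit square with centre $z$. Put $P_z=e^{-|z|/L}p_z$. Choose a coupling that minimises $\sum_zP_z$; one exists because the cost is lower semicontinuous.

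If $Q^{+1}\subset[-n,n]^2$, resampling both configurations in $Q$ as in Step 2 gives another coupling. Minimality implies
$$\sum_{z\in Q}P_z\le e^2\,\Gamma\sum_{z\in Q^{+1}\setminus Q}P_z .$$
Sum over all such $Q$. Each $z$ with $|z|\le n-2L$ occurs $L^2$ times on the left, and every $z$ occurs at most $4L+4$ times on the right. It follows that
$$\sum_{|z|\le n-2L}P_z\le\sum_{|z|>n-2L}P_z\le C'ne^{-n/L}.$$
Therefore $\sum_{|z|\le n/2+1}p_z\le C'ne^{-n/(2L)}$ for large $n$. ∎

### 5.4 Proof of Theorem 1

*Proof.* Write $\delta(n)=\Delta(22dn,n)$. Clearly (b) implies (a). Also (e) implies (b), because $\phi(n)\le\Delta(a,a(n-1))$ for $n\ge2$.

**(a) implies (c).** Each function $f$ in the definition of $\tau$ takes values in $[0,1]$ and depends on a cube of side $4$ centred in $[-1,1]^d$. By stationarity we may centre the grid of cells at the centre of this cube. If $Q$ is the union of the cells with $|k|<n$, then
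$$|\gamma_Qf-\mathbb Ef|\le\phi(n)\qquad\mathbb P\text{-almost surely}.$$

On $\mathcal F_{Q^{+1}}$, the measure $\mathbb P$ is equivalent to $\prod V\,d\Pi$, since $Q^{+2}\setminus Q^{+1}$ is empty with positive probability. For $r\ge an$ we have $Q^{+1}\subset[-r,r]^d$, and every $\gamma_{[-r,r]^d}(\cdot\mid\omega)$ is absolutely continuous with respect to that measure on $\mathcal F_{Q^{+1}}$. Hence $\tau(r)\le\phi(n)$ for $r\ge an$, which gives (c).

**(c) implies (d).** By (c) and monotonicity, $r^d\tau(r)\to0$. So the last two terms in the second part of Theorem 2 tend to $0$ when $\ell\to\infty$ with $w/\ell$ fixed. Define
$$b(\ell)=\inf\{b\ge\ell:\Delta(\ell,b)\le1\}.$$

*Step 1: $b(\ell)$ is finite.* Take $\ell$ large and $w=b=\ell$ in the second part of Theorem 2. By (3.1), $q\ge\exp(-2\beta(13\ell)^d)$. A large $k$ makes the first term at most $1/2$, so $b(\ell)<\infty$. By monotonicity this holds for all $\ell\ge1$.

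*Step 2: $b(\ell)$ grows at most linearly.* Take $k=7$, so that $-\log(1-(1-e^{-2})^7)<1/2$. Put $A=2100$, $\theta=A^{-d}$ and $w=\theta\ell/(11d)$. The boxes $B_0,\dots,B_d$ of Section 5.2 have sides at most $2\ell$, and $B_d$ has sides at most $\theta\ell$. For large $\ell$ and all $b\ge2\ell$, Theorem 2 gives
$$\Delta(B_j,b)\le1\ \Longrightarrow\ \Delta(B_{j-1},Ab)\le1 .$$
Thus $b(\ell)\le A^d\max(b(\theta\ell),2\ell)$, that is,
$$\frac{b(\ell)}{\ell}\le\max\Big(\frac{b(\theta\ell)}{\theta\ell},\,2A^d\Big).$$
With Step 1, this shows that there is $K\geq 1$ such that $\Delta(\ell,K\ell)\le1$ for all $\ell\ge1$.

*Step 3: thin shells.* Put $K'=14^d\cdot11dK$. Let $w=w(N)$ satisfy $10\le w\le N/(2K')$ and $N^{d-1}w\,\tau(w)\to0$. Corollary 1, with $b=11dKw$, gives $\Delta(24dN,K'w)\le2^d+1$ for large $N$. By (3.3),
$$\delta(N)\le C'e^{-cN/w}\quad\text{for large }N,\tag{5.4}$$
where $c$ and $C'$ do not depend on the choice of $w$.

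We may take $w=\epsilon N$ for any small $\epsilon>0$, so $\delta(N)\to0$. Applying (3.2) to $\gamma_{[-r,r]^d}f$ gives $\tau(4r)\le2\delta(r)\tau(r)$. Consequently **$\tau$ decays faster than every power**. We may now take $w=\sqrt N$ in (5.4), and (d) holds for all large $n$.

**(d) implies (e).** For $n\ge10$ we have $\tau(n+3)\le\Delta(6,n)\le\delta(n)$. Put $A_1=2\cdot14^d$. Corollary 1, with $w=b=n+3$, gives
$$\Delta(\ell,A_1n-1)\le C\ell^{d-1}n\,\delta(n),\qquad\ell\ge2n.\tag{5.5}$$
Together with (3.3), this yields a constant $C_1\geq 1$ such that
$$\delta(N)\le\big(C_1N^d\delta(n)\big)^{\lfloor N/(A_1n)\rfloor}\quad\text{if }N\ge A_1n\text{ and }C_1N^d\delta(n)\le1.\tag{5.6}$$

Let $A_2=(d+2)A_1$ and $n_0=(C_1A_2^d)^{d+2}A_2^{d+1}$. If $n\ge n_0$ and $\delta(n)\le n^{-d-1}$, then
$$\delta(A_2n)\le(C_1A_2^d/n)^{d+2}\le(A_2n)^{-d-1}.$$
So the inequality in (d) propagates along the sequence $A_2^in$. We now use (5.6) in three ways, always for large $N$.

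First let $\alpha=(d+\frac12)/(d+1)$, and choose a term of that sequence in $[N^\alpha,A_2N^\alpha)$. This gives $\delta(N)\le\exp(-cN^{1-\alpha})$.

Next let $p=2/(1-\alpha)$ and choose $n=(\log N)^p$. This gives the case $j=1$ of
$$\delta(N)\le\exp\big(-c_jN/(\log_jN)^p\big).\tag{5.7}$$

Finally assume (5.7) for some $j$, and choose $n=(\log N)^2$. Then
$$C_1N^d\delta(n)\le\exp\big(-\tfrac12c_jn/(\log_jn)^p\big),\qquad\log_jn\le2\log_{j+1}N,$$
so (5.6) gives (5.7) for $j+1$.

Since $(\log_{j+1}N)^p=o(\log_jN)$, inserting (5.7) in (5.5) proves (e) for $\ell\ge b$. For $\ell<b$, use $\Delta(\ell,b)\le\delta(b)$.

**Uniqueness and ergodicity.** The probabilities that two Gibbs measures give to an event in $B$ are within a factor $e^{\Delta(B,b)}$ of each other. Letting $b\to\infty$ proves uniqueness. By (e), $\mathbb P$ is mixing under translations, hence ergodic.

**The plane.** We saw that (c) makes $\tau$ decay faster than every power, so Theorem 3 applies. In particular $\tau(r)\le e^{-cr}$ for large $r$.

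Let $B$ be centred at the origin with sides at most $n$, where $n$ is a large integer. For $F\geq 0$ in $\mathcal F_B$, the function $f=\gamma_{B^{+n}}F$ depends only on $[-2n,2n]^2$. Since $\delta(n)\le1$, it satisfies $\operatorname{osc}f\le(e-1)\inf f$. Applying Theorem 3 in $[-4n,4n]^2$ gives $\Delta(n,4n)\le e^{-cn}$. Corollary 1, with $w=n/22$ and $b=4n$, then gives
$$\Delta(\ell,784n)\le C'\ell n\,e^{-cn},\qquad\ell\ge4n .$$
Smaller values of $\ell$ follow by monotonicity, after reducing $c$. ∎

## 6 Appendix

We prove the deformation estimate used in Lemma 1.

**Proposition 1.** *Assume Condition $V(BV)$. Let $D$ be a cut, let $r\ge10$, and let $\pm e$ be a coordinate vector. Let $\chi:\mathbb R^d\to[0,1]$ be smooth and supported in the interior of $\Lambda$, with $|\nabla\chi|\le C/r$. Put $S=(\operatorname{supp}\nabla\chi)^{+2}$ and $\Phi_h(x)=x+h\chi(x)e$. Suppose that $S^{+(r+1)}$ lies in $\Lambda$ and avoids the rim, and that the bounded function $\Psi\ge0$ does not depend on the points over $S^{+(r+1)}$.*

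*Let $Z_h$ be the integral (5.1), with the same links, after replacing $\beta$ by $\beta(1+h\partial_e\chi(x))$ at each point and $V(y-x)$ by $V(\Phi_hy-\Phi_hx)$ for each linked pair. Then*
$$\limsup_{h\to0}\frac{|Z_h-Z_0|}{|h|}\le C\,\frac{|S|}{r}\,\tau(r)\,Z_0 .$$

*Proof.* Let $U_h$ be the deformed pair weight, and put $u(x,t)=\chi(x+t)-\chi(x)$. For small $h$, the difference $V(t+hu(x,t)e)-V(t)$ vanishes unless $|t|\le2$ and both $x$ and $x+t$ lie in $S$. In that case $|hu|\le\epsilon:=C|h|/r$. For smooth $V$, the absolute value of the difference is at most $\int_{-\epsilon}^{\epsilon}|\partial_eV(t+ve)|\,dv$. Integrating over $|t|\le2$, and mollifying in the general case, we obtain
$$\sup_x\int\big|V(t+hu(x,t)e)-V(t)\big|\,dt\le C|h|/r.\tag{6.1}$$

*First-order expansion.* Interpolate linearly between the original and the deformed weights. The second derivative in the interpolation parameter is a sum over two distinct factors, and two distinct pair factors share at most one point. By (6.1) and the Mecke formula, this derivative is $O(h^2)$. Writing $\mathcal I_p(\mathbf x)=\prod_{p'\in\mathbf x}U_0(p,p')$, we get
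$$Z_h-Z_0=\beta h\int\partial_e\chi(x)\,Z_D[\Psi\mathcal I_p]\,dp+\frac{\beta^2}{2}\iint(U_h-U_0)(p,p')\,Z_D[\Psi\mathcal I_p\mathcal I_{p'}]\,dp\,dp'+O(h^2),\tag{6.2}$$
where $p$ lies over $x$.

*Local comparison.* For $x\in S$ let $Q=x+[-r,r]^d$. The box $Q^{+1}$ avoids the rim. Its intersection with the hyperplane of the cut is therefore either contained in $D$ or disjoint from $D$. In the first case, exchange the labels on one side of the hyperplane within $Q^{+1}$. In both cases, two points over $Q^{+1}$ are now linked exactly when their labels agree.

Given all points not over $Q$, the two sheets over $Q$ are thus independent, with laws of the form $\gamma_Q(\cdot\mid\omega_1)$ and $\gamma_Q(\cdot\mid\omega_2)$. Put $g(t)=\mathbb E[I_0I_t]$. For linked $p,p'$ over $x$ and $x+t$, with $|t|\le2$, the definition of $\tau$ gives
$$\big|Z_D[\Psi\mathcal I_p]-(\mathbb EI_0)Z_0\big|\le\tau(r)Z_0,\qquad\big|Z_D[\Psi\mathcal I_p\mathcal I_{p'}]-g(t)Z_0\big|\le\tau(r)Z_0 .$$
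By (6.1), making these replacements in (6.2) causes an error of at most $C|h|\,|S|\,r^{-1}\tau(r)Z_0$.

*The main terms vanish.* The first main term is zero, because $\int\partial_e\chi=0$. The second is $\beta^2Z_0A_h(g)$, where
$$A_h(g)=\iint\big[V(t+hu(x,t)e)-V(t)\big]\,g(t)\,dt\,dx .$$
For a smooth function $\tilde g$, a change of variables in $t$ gives
$$A_h(\tilde g)=-h\int(V(t)-1)\,\partial_e\Big[\tilde g(t)\int u(x,t)\,dx\Big]dt+O(h^2)=O(h^2),$$
since $\int u(x,t)\,dx=0$ for every $t$.

The function $g$ is continuous, because the intensity is at most $\beta$ and hence
$$|g(t)-g(t')|\le\beta\int|V(y-t)-V(y-t')|\,dy .$$
By (6.1), $|A_h(g-\tilde g)|\le C|h|\,|S|\,r^{-1}\sup_{|t|\le2}|g-\tilde g|$. Approximating $g$ uniformly on $\{|t|\le2\}$ by smooth functions gives $A_h(g)=o(h)$. ∎
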